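# Capture of Latent Disease States by Irrelevant Covariates in Dynamic Classification with Surrogate Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative-discriminative hidden Markov models learn a disease classifier from surrogate labels without modeling the markers. In applications the classifier also receives baseline variables, which the pseudo-likelihood counts afresh at every visit. We ask whether such a variable can take over the latent states even when it is independent of the disease.

For a continuous baseline covariate, increasingly dense visits, unrestricted classifiers, and a fitted chain that allows all transitions at bounded rates, we find the exact limiting gain per visit of the population criterion over the true model. With two equally prevalent states the outcome is all or nothing, also for logistic classifiers. If the information in one label plus the information in one marker vector exceeds one bit, the maximizer recovers the true classifier up to the names of the states. Below one bit it classifies by the irrelevant covariate and is no better than a coin toss.

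For visits on a fixed finite grid and logistic classifiers, one eigenvalue determines whether the truth is stable against irrelevant covariates. We compute its exact supremum over all latent processes with a given one-visit distribution. With two states, a marker-adjusted inter-rater kappa above 1/2 guarantees stability. For any labels with positive error rates, however, there is an irreversible disease for which estimation from three visits, the last with autopsy, is inconsistent.

## 1 Introduction

When a gold-standard diagnosis is unavailable during life, a classifier of disease states must be learned from imperfect clinical labels. Cai, Zeng, Marder, Honig and Wang (2024) link these labels to the latent states by a hidden Markov model (HMM). The markers enter through a classifier divided by the state prevalence, a ratio also used in hybrid speech recognition (Bourlard and Morgan, 1994). Assuming that the markers are independent across visits given the states, they prove consistency and oracle variable selection.

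Because the markers need no model, it is natural to give the classifier every available variable and let a penalty remove the useless ones. A useless variable that persists over time, however, violates the independence assumption. The latent chain is the model's only means of explaining persistence, so the variable competes with the disease for the states. We ask how informative the labels and markers must be for the disease to win.

Related failures are known. Conditional dependence biases latent class estimates of diagnostic accuracy (Vacek, 1985; Pepe and Janes, 2007) and inflates the selected order of an HMM (Pohle et al., 2017). Zeyer et al. (2021) analyzed degenerate alignments in sequence classifiers and the role of the state prior. The closest work is in representation learning. Sobal et al. (2022) showed that copying a static background can minimize predictive losses, and Misra et al. (2024) and Gulati and Nemenman (2026) studied persistent noise further. The idea that slow noise can occupy a latent representation comes from that literature. To our knowledge, exact thresholds at which noisy labels prevent this have not been given.

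We obtain two thresholds. The first concerns the global maximum under dense visits and is stated in terms of entropy. For equally prevalent states and unrestricted classifiers and transitions, every set $S$ of states must be separated by at least $\log|S|$ nats of label and marker information. The second concerns local stability on a fixed grid of visits and is stated in terms of explained variance. The two thresholds differ, so the truth can be locally stable while the global maximizer is useless.

Section 2 sets out the model and Section 3 states the results. Section 4 evaluates the thresholds in examples, and Section 5 discusses a remedy and the limits of the analysis. All proofs are in the Appendix.

### 1.1 Baseline Variables in the NACC Analysis

In the simulations of Cai et al. (2024), noise markers are redrawn at each visit, so the independence assumption holds. Their analysis of the National Alzheimer's Coordinating Center (NACC) data also puts APOE genotype and demographic variables in the classifier, with 5.7 visits per subject on average. This difference motivates our question. Our results do not contradict their theorems, and we make no claim that their empirical findings are spurious.

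## 2 Methodology

### 2.1 The Framework with an Irrelevant Covariate

The disease process $D(t)$ takes values in $\mathcal D=\{0,\ldots,K\}$, where $K\ge1$. At visits $T_1<\cdots<T_m$ the states are $D_j$, the markers are $X_j$ and the labels are $Z_j$. Write $O=(T_{1:m},X_{1:m},Z_{1:m})$. A further covariate $W_j=W(T_j)$ is recorded.

**(C1)** The visit times are independent of $D(\cdot)$, and $P(D(t)=k)>0$ for all $t$ and $k$. Given the times and the path, $X_1,\ldots,X_m,Z_1,\ldots,Z_{m-1}$ are independent. The marker $X_j$ has law $F_{D_j}$, and $Z_j$ follows row $D_j$ of a matrix $\Omega^o=(e^o_{kl})$. Autopsy gives $Z_m=D_m$. The law $F_0$ has bounded support and nonsingular covariance, and $dF_k/dF_0\propto\exp(\beta_k^{o\top}x)$.

**(C2)** The process $W(\cdot)$ is bounded and independent of $(D(\cdot),O)$. Each $W(t)$ has mean zero and nonsingular covariance.

The serial dependence of $W$ is arbitrary. A classifier is a family of probability vectors $q_t(\cdot\mid x,w)$ on $\mathcal D$. We consider the *unrestricted* class of all measurable classifiers and the *logistic* class
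$$q_t(k\mid x,w)\propto\exp\{\alpha_k(t)+\beta_k^\top x+b_k^\top w\},$$
with zero coefficients for $k=0$. The true classifier $q^o$ is logistic with $b=0$. Centering $W$ only shifts the intercepts.

### 2.2 The Pseudo-Likelihood

Let $\bar q_t(k)=E\,q_t(k\mid X(t),W(t))$ and $r_t=q_t/\bar q_t$, with $r_t(k\mid\cdot)=1$ if $\bar q_t(k)=0$. Let $\Upsilon$ parametrize the law $P_\Upsilon$ of the latent path and the label matrix $\Omega=(e_{kl})$. For $\theta=(\Upsilon,q)$, define
$$\omega_\theta(d)=P_\Upsilon(d\mid T_{1:m})\,\mathbf 1(d_m=Z_m)\prod_{j<m}e_{d_jZ_j}\prod_{j\le m}r_{T_j}(d_j\mid X_j,W_j),$$
$$\mathbb L(\theta)=E\log\sum_{d\in\mathcal D^m}\omega_\theta(d).$$
This is the population criterion of Cai et al. (2024), with $W$ among the markers. The true parameter is denoted by $\theta^o$.

The E-step of their pseudo-EM algorithm weights paths in proportion to $\omega_\theta$. We call a path $\tilde D$ drawn from these weights the *fitted path*. The M-step updates the classifier by weighted logistic regression.

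We write $H$ for entropy and $I$ for mutual information, both in nats.

## 3 Large Sample Properties

### 3.1 The Global Maximum under Dense Visits

This subsection concerns the population criterion as $m\to\infty$.

**(C3)** Visits occur at $t_j=(j-1)/N$, where $N=m-1$. The covariate $W$ is scalar, constant in time, and has a continuous distribution function. The true process is a homogeneous Markov chain on $[0,1]$ with exit rates at most a fixed $\bar\rho>0$. The fitted model allows every initial law, every $\Omega$, and every intensity matrix with exit rates at most $\bar\rho$.

A sequence $\theta_m$ is a *near-maximizer* for a classifier class if $\mathbb L(\theta_m)\ge\sup\mathbb L-o(m)$ within that class. Let $J$ be an independent uniform index in $\{1,\ldots,N\}$.

Let $(D,X,Z)$ be one clinical visit at a uniform time $U\in[0,1]$. A *relabeling* is a random map $\sigma:\mathcal D\to\mathcal D$, not necessarily one-to-one, that is independent of $(D,X,Z)$ given $U$. Put
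$$\Phi(\sigma)=I(\sigma(D);Z)+I(\sigma(D);X,\sigma\mid U),\qquad \Phi^*=\sup_\sigma\Phi(\sigma).$$
The identity map has the value $\Phi_0=I(D;Z)+I(D;X\mid U)$.

**Theorem 1.** Suppose (C1) to (C3) hold, and let $g_m=m^{-1}\{\sup\mathbb L-\mathbb L(\theta^o)\}$.

(a) For unrestricted classifiers, $g_m\to\Phi^*-\Phi_0$. For logistic classifiers, $\liminf g_m\ge\log(K+1)-\Phi_0$.

(b) For either class, every near-maximizer satisfies $\liminf I(\tilde D_J;W\mid J)\ge\liminf g_m$.

(c) Suppose $\Phi^*$ is attained only by fixed permutations. Then, for either class, every near-maximizer satisfies $\max_\tau P\{\tilde D_J=\tau(D_J)\}\to1$, where $\tau$ ranges over permutations.

(d) Suppose the fitted chain is instead restricted to a set of transitions that includes the true ones and makes every state reachable from $0$. For unrestricted classifiers, $\liminf g_m\ge\frac12P(D\ne0)\log2-\Phi_0$, and (b) still holds.

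The true states carry no information about $W$, so by (b) any positive gain means that the fitted states describe the covariate. Part (d) shows that imposing irreversible progression does not remove the problem. The next theorem solves the variational problem for equal prevalences.

For $S\subseteq\mathcal D$ and a partition $\mathcal P$ of $\mathcal D$, define
$$i_S=I(D;Z\mid D\in S)+I(D;X\mid U,D\in S),$$
$$G(\mathcal P)=\sum_{S\in\mathcal P}P(D\in S)(\log|S|-i_S).$$

**Theorem 2.** Suppose (C1) to (C3) hold.

(a) We have $\Phi^*-\Phi_0\ge\max_{\mathcal P}G(\mathcal P)$. Equality holds if the prevalences are equal, meaning $P(D(t)=k)=1/(K+1)$ for all $t$ and $k$.

(b) With equal prevalences, $\Phi^*=\Phi_0$ if and only if $i_S\ge\log|S|$ for every $S$ with $|S|\ge2$. If all these inequalities are strict, Theorem 1(c) applies.

(c) Let there be two equally prevalent states, and let $q$ be the classifier of a near-maximizer for either class.

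- If $\Phi_0>\log2$, then, after interchanging the two fitted states when necessary,
$$E\,|q_{t_J}(1\mid X_J,W)-q^o(1\mid X_J)|\to0.$$
- If $\Phi_0<\log2$, there are $\{0,1\}$-valued functions $k_m$ such that
$$E\,|q_{t_J}(1\mid X_J,W)-k_m(J,W)|\to0.$$
The accuracy of the rule $\arg\max_kq_t(k\mid x,w)$, averaged over visits, therefore tends to $1/2$.

The criterion in (b) has a direct meaning. The model can stop distinguishing the diseases in $S$, losing $i_S$ per visit in those states, and use the freed states to record $\log|S|$ nats of $W$. With equal prevalences, no more elaborate use of $W$ does better.

### 3.2 Local Stability on a Fixed Grid of Visits

We now take $n$ independent subjects and logistic classifiers. The latent process need not be Markov.

**(C4)** The visit times form a random subset of a finite grid, each point of which has positive probability. The intercepts are free at each grid point. The parameter $\theta=(\Upsilon,\alpha,\beta,b)$ ranges over a compact Euclidean set $\Theta$ with $\theta^o$ in its interior. On a neighborhood of $\Theta$, each $P_\Upsilon(d\mid T_{1:m})$ and each $e_{kl}$ is either identically zero or positive and twice continuously differentiable.

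Let $\mathbb L_n$ be the sample criterion, with $\bar q_t$ replaced by the average over subjects seen at time $t$. This is the kernel normalizer of Cai et al. (2024) once the bandwidth is below the grid spacing.

Let $Y_j=(\mathbf 1(D_j=k))_{k=1}^K$, and define
$$A=E\operatorname{Var}\Big(\sum_jY_j\otimes W_j\,\Big|\,O,W_{1:m}\Big),$$
$$B=E\sum_j\operatorname{Var}(Y_j\mid X_j,T_j)\otimes W_jW_j^\top.$$
Let $\lambda$ be the largest eigenvalue of $B^{-1}A$. In a correctly specified model, $B^{-1}A$ is a fraction of missing information and $\lambda\le1$ (Dempster et al., 1977). Persistence of $W$ adds covariances between visits to $A$ but not to $B$.

**Theorem 3.** Suppose (C1), (C2) and (C4) hold.

(a) Let $\lambda<1$, and let the Hessian of $\mathbb L$ in $(\Upsilon,\alpha,\beta)$ be nonsingular at $\theta^o$. With probability tending to one, $\mathbb L_n$ has a local maximizer $\hat\theta$, and $\hat\theta-\theta^o=O_p(n^{-1/2})$.

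(b) Let $\lambda>1$, and consider any penalty that is $o_p(1)$ uniformly on $\Theta$. There is $c>0$ such that, with probability tending to one, $\mathbb L_n$ has no local maximizer within distance $c$ of $\theta^o$, and every global maximizer of the penalized criterion has $\|\hat b\|\ge c$.

(c) One unpenalized population pseudo-EM step maps $b$ to $B^{-1}Ab+o(\|\theta-\theta^o\|)$.

Part (b) covers the adaptive group lasso whenever its penalty weights tend to zero in probability. Such a penalty may preserve a local maximum with $b=0$, but that maximum is not global.

The index $\lambda$ depends on the disease dynamics, the schedule and the autocorrelation of $W$. Its worst case depends only on a single clinical visit. At time $t$, write
$$\Sigma_t=\operatorname{Var}Y,\qquad\Gamma_t=\operatorname{Var}E(Y\mid X,Z),\qquad\Delta_t=E\operatorname{Var}(Y\mid X).$$
When $\Gamma_t$ is nonsingular, let $\lambda_t^*$ be the largest eigenvalue of
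$$\Delta_t^{-1}(\Sigma_t\Gamma_t^{-1}\Sigma_t-\Sigma_t).$$
For two states this equals
$$\lambda^*=\frac{1-R^2_{XZ}}{R^2_{XZ}(1-R_X^2)},\tag{1}$$
where $R_X^2$ and $R^2_{XZ}$ are the fractions of $\operatorname{Var}D$ explained by $X$ and by $(X,Z)$.

For two states, let $Z'$ be a conditionally independent second rating with the same error rates, and put
$$\kappa_t=\frac{E\operatorname{Cov}(Z,Z'\mid X)}{E\operatorname{Var}(Z\mid X)}.$$
This is Cohen's kappa with chance agreement computed given the markers. It can be estimated without a gold standard.

**Theorem 4.** Suppose (C1), (C2) and (C4) hold.

(a) If every $\Gamma_t$ is nonsingular, then $\lambda\le\max_t\lambda_t^*$. For two states with $\kappa_t>0$, also $\lambda\le\max_t(1-\kappa_t)/\kappa_t$.

(b) Fix a one-visit law with nonsingular $\Gamma$, and let $W$ be scalar and constant in time. The supremum of $\lambda$ over all $m$ and all laws of $D_{1:m}$ with the given marginal, Markov or not, equals $\lambda^*$.

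(c) Fix two states, any marker laws satisfying (C1), any $\Omega^o$ with positive entries, a scalar time-invariant $W$, and $m\ge3$ equally spaced visits. There is an irreversible homogeneous Markov chain with $\lambda>1$.

Thus $\kappa_t>1/2$ at all grid points implies $\lambda<1$, however many visits are made and however persistent $W$ is. With uninformative markers, $R^2_{XZ}=\kappa$ and $\lambda^*=(1-\kappa)/\kappa$. By (b), the constant $1/2$ cannot be lowered in a guarantee covering all latent processes.

## 4 Numerical Illustration

Take two equally prevalent states, a binary label and one binary marker, each with equal sensitivity and specificity. Table 1 evaluates $\Phi_0$ and (1) directly.

**Table 1.** The two criteria, and the limit of the global maximizer under (C3).

| Label accuracy | Marker accuracy | $\Phi_0$ (bits) | $\lambda^*$ | Limiting classifier |
|---|---|---|---|---|
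| 90% | 90% | 1.06 | 0.78 | true |
| 90% | 85% | 0.92 | 0.72 | coin toss |
| 95% | 70% | 0.83 | 0.27 | coin toss |
| 70% | 70% | 0.24 | 3.13 | coin toss |

In the middle two rows, $\lambda<1$ for every number of visits, yet the global maximizer is eventually useless. Searching over more starting values can then make the classifier worse.

Unequal prevalences can be less favorable. With two states, $\Phi_0\le2H(D)$, which is below $\log2$ when the average prevalence of one state is at most 11%. Theorem 1(a) then gives a positive gain whatever the accuracy of the labels and markers.

## 5 Discussion

A variable can be independent of the disease, the labels and the markers, and still determine the fitted states. For covariates identified in advance as persistent there is a simple safeguard: replace $\bar q_t(k)$ by $E\,q_t(k\mid X(t),w)$, evaluated at the subject's own $w$. Under (C1) and (C2), Lemma 1 shows that the truth is then a global maximizer of the population criterion. A baseline variable associated with the disease would also have to enter the initial law and the transitions.

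Three questions remain open. Theorem 4(b) allows non-Markov processes, and the worst case among first-order chains may be smaller. When transitions are forbidden, we bound the limiting gain but do not determine it. We also have not treated the boundary $\Phi_0=\log2$ in Theorem 2(c).

## Appendix

We use the chain rule and the data-processing, Fano and Pinsker inequalities (Cover and Thomas, 2006).

### A.1 Technical Lemmas

Let $\bar F_t$ be the marginal law of $X(t)$.

**Lemma 1.** Under (C1) and (C2), if $\int r_t(k\mid x,w)\,\bar F_t(dx)=1$ for all $t,k,w$, then $\mathbb L(\theta)\le\mathbb L(\theta^o)$. In particular, this holds when $b=0$.

*Proof.* Given the times and $W$, the sum $\sum_d\omega_\theta(d)$ is a probability density of $(X_{1:m},Z_{1:m})$ with respect to $\prod_j\bar F_{T_j}$ and counting measure. At $\theta^o$ it is the true density. Apply Jensen's inequality. ∎

**Lemma 2.** Let $V$ take values in $\mathcal D$. If two laws of $(V,\xi)$ are within $\epsilon\in(0,1)$ in total variation, their values of $H(V\mid\xi)$ differ by at most
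$$-\log(1-\epsilon)+\epsilon\log\{(K+1)/\epsilon\}.$$

*Proof.* Conditional entropy is the smallest expected logarithmic loss. Mix the optimal predictor for one law with the uniform predictor, giving the latter weight $\epsilon$. The loss rises by at most $-\log(1-\epsilon)$ and now lies in $[0,\log\{(K+1)/\epsilon\}]$. Evaluate it under the other law, and use symmetry. ∎

Describe a relabeling by $\nu_t(s)=P(\sigma=s\mid U=t)$, where $s$ ranges over maps. These functions form a weakly compact subset of $L^2[0,1]$, with one coordinate for each $s$. We have
$$\Phi=I(\sigma(D);Z)+H(\sigma(D)\mid U)-\int_0^1\sum_s\nu_t(s)H(s(D)\mid X,U=t)\,dt.$$
The first and third terms are weakly continuous in $\nu$. The second is concave and norm continuous. Hence $\Phi$ is norm continuous and weakly upper semicontinuous. It follows that $\Phi^*$ is attained and that every weak limit of a maximizing sequence is a maximizer.

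For a fitted path, write
$$\tilde p_j(k)=P(\tilde D_j=k),\qquad\tilde q_j(k)=P(\tilde D_j=k\mid X_j,W),$$
and abbreviate $r_j(k)=r_{t_j}(k\mid X_j,W)$. Since $Er_j(k)=1$, the quantity
$$\delta_m=E\log\frac{\tilde q_J(\tilde D_J)}{\tilde p_J(\tilde D_J)\,r_J(\tilde D_J)}$$
is a Kullback–Leibler divergence, so $\delta_m\ge0$.

**Lemma 3.** Assume (C1) to (C3), and let $\mathbb L(\theta_m)\ge-cm$ for a constant $c$. There are random maps $\sigma_m$, generated from $(J,W)$ and independent randomness, with the following properties.

(i) Replacing $\tilde D_J$ by $\sigma_m(D_J)$ changes the law of $(J,W,D_J,X_J,Z_J,\tilde D_J)$ by $o(1)$ in total variation.

(ii) Regard $\sigma_m$ as a relabeling by using its law given $J=j$ on $[t_j,t_{j+1})$. Then
$$\begin{aligned}N^{-1}\mathbb L(\theta_m)+H(Z)&\le I(\tilde D_J;Z_J)+I(\tilde D_J;X_J,W\mid J)-\delta_m+o(1)\\&\le\Phi(\sigma_m)-\delta_m+o(1).\end{aligned}\tag{2}$$

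*Proof. Step 1: decomposition.* The free-energy identity (Neal and Hinton, 1998), which follows from the definition of $\tilde D$, gives
$$\mathbb L=E\log P_\Upsilon(\tilde D)+H(\tilde D\mid O,W)+N\,E\log e_{\tilde D_JZ_J}+\sum_{j\le m}E\log r_j(\tilde D_j).\tag{3}$$
All positive parts are integrable because $Er_j(k)=1$.

The first term is at most $-H(\tilde D)$, so the first two have a nonpositive sum. The third is at most $-NH(Z_J\mid\tilde D_J)$. As in the variational bound of Barber and Agakov (2003), $E\log r_j(\tilde D_j)$ is $I(\tilde D_j;X_j,W)$ minus a divergence. It is thus at most $\log(K+1)$, and its average over $j\le N$ is $I(\tilde D_J;X_J,W\mid J)-\delta_m$. Since $H(Z_J)\to H(Z)$, the first inequality in (2) follows.

*Step 2: the fitted path has little entropy.* A path with $M$ changes has $P_\Upsilon(d)\le(\bar\rho/N)^M$. Let $Nf$ be the expected number of changes of $\tilde D$. By (3),
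$$-cm\le-Nf\log(N/\bar\rho)+2m\log(K+1),$$
so $f\to0$. With $h_2$ the binary entropy, Fano's inequality and concavity give
$$H(\tilde D)\le\log(K+1)+N\{h_2(f)+f\log K\}=o(m).\tag{4}$$

*Step 3: the fitted path cannot follow measurement noise.* The pairs $O_j=(X_j,Z_j)$ are independent given $(D_{1:m},W)$, and the conditional law of $O_j$ depends only on $D_j$. Therefore
$$\sum_{j\le N}I(\tilde D_j;O_j\mid D_j,W)\le\sum_{j\le N}I(\tilde D;O_j\mid D_{1:m},W)\le H(\tilde D).$$
Thus $I(\tilde D_J;O_J\mid D_J,W,J)\to0$. Given $(J,W)$, draw the values $\sigma_m(k)$ independently from $P(\tilde D_J\in\cdot\mid D_J=k,W,J)$. Pinsker's inequality gives (i).

*Step 4: comparison with $\Phi$.* By (i) and Lemma 2, replacing $\tilde D_J$ by $\sigma_m(D_J)$ changes each mutual information in (2) by $o(1)$. Given $J$, the pair $(W,\sigma_m)$ is independent of $(D_J,O_J)$. Hence
$$I(\sigma_m(D_J);X_J,W\mid J)\le I(\sigma_m(D_J);X_J,\sigma_m\mid J).$$
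The one-visit law is Lipschitz in time in total variation. Lemma 2 therefore lets us replace $t_J$ by $U$, which proves (ii). ∎

**Lemma 4.** Under (C1) to (C3), $\liminf m^{-1}\sup\mathbb L+H(Z)$ is at least $\Phi^*$ for unrestricted classifiers and at least $\log(K+1)$ for logistic classifiers.

*Proof.* By norm continuity, it suffices for the first claim to treat a relabeling whose law is a step function of $t$. Since $W$ has no atoms, we can realize it on each step as a function $\sigma_t$ of $W$. Put $d_j^*=\sigma_{t_j}(D_j)$ for $j\le N$ and $d_m^*=D_m$. The expected number of changes of $d^*$ is bounded in $m$.

Choose the uniform initial law and set all off-diagonal intensities to $\bar\rho/K$. In one step, staying has probability at least $e^{-\bar\rho/N}$, and each change has probability at least $c/N$. Hence $E\log P_\Upsilon(d^*)\ge-O(\log m)$.

Let $\Omega$ be the law of $Z_J$ given $d_J^*$. For $j\le N$, let $q_{t_j}$ be the law of $d_j^*$ given $(X_j,W)$, and use a constant classifier at the last visit. Keeping only the path $d^*$ gives
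$$\mathbb L\ge N\{I(d_J^*;X_J,W\mid J)-H(Z_J\mid d_J^*)\}-O(\log m).$$
The path depends on $W$ at time $t_j$ only through $\sigma_{t_j}$. By convergence of Riemann sums, the expression in braces tends to $\Phi(\sigma)-H(Z)$.

For the logistic class, let $w_1<\cdots<w_K$ divide the law of $W$ into equally likely intervals, and let $k(w)$ be the index of the interval containing $w$. Take
$$q(k\mid w)\propto\exp\Big\{a\Big(kw-\sum_{l\le k}w_l\Big)\Big\},\qquad a>0,$$
whose mode is $k(w)$. Use $d_j^*=k(W)$ for $j\le N$, with $\Upsilon$ as before. For fixed $a$, the last classifier factor contributes $O(1)$, so the lower bound is $E\log r(k(W)\mid W)$. This tends to $\log(K+1)$ as $a\to\infty$, by dominated convergence. ∎

### A.2 Proof of Theorem 1

At $\theta^o$, the triple $(\tilde D,O,W)$ has the law of $(D_{1:m},O,W)$. The first two terms of (3) sum to $-I(D_{1:m};O)$. This is $o(m)$ by the bound (4), since the true chain makes at most $\bar\rho$ changes on average. Hence
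$$m^{-1}\mathbb L(\theta^o)\to\Phi_0-H(Z).$$
Lemma 3 therefore applies to all near-maximizers, and (a) follows from Lemmas 3 and 4.

For (b), Lemma 3(i), Lemma 2 and data processing give
$$I(\tilde D_J;Z_J)\le I(D;Z)+o(1),$$
$$I(\tilde D_J;X_J\mid W,J)\le I(D;X\mid U)+o(1).$$
By the chain rule and (2), $g_m\le I(\tilde D_J;W\mid J)+o(1)$.

For (c), the hypothesis gives $\Phi^*=\Phi_0$. Both classes contain the truth, so (2) forces $\Phi(\sigma_m)\to\Phi^*$. Every subsequence has a further subsequence converging weakly to a fixed permutation $\tau$. Along it $P(\sigma_m=\tau)\to1$, and Lemma 3(i) gives the claim.

For (d), let $\sigma$ be the identity or the constant map $0$, each with probability $1/2$, chosen once from $W$. The path $d^*$ in Lemma 4 is then feasible. Set each permitted intensity to $\bar\rho/K$. A change to a reachable state has probability at least $cN^{-K}$, so the lower bound in that proof still holds. The event $\sigma(D)\ne0$ reveals $\sigma$, and hence
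$$\Phi(\sigma)\ge I(\sigma(D);\sigma\mid U)\ge P(\sigma(D)\ne0)\log2=\tfrac12P(D\ne0)\log2.$$
The proof of (b) is unchanged. ∎

### A.3 Proof of Theorem 2

(a) Given $\mathcal P$, let $C$ be the block containing $D$. Let $\sigma$ send each block to one of its own elements, chosen uniformly and independently of everything else. Then $I(\sigma(D);Z)=I(C;Z)$ and
$$I(\sigma(D);X,\sigma\mid U)=I(C;X\mid U)+E\log|C|.$$
The chain rule gives $\Phi(\sigma)=\Phi_0+G(\mathcal P)$.

Now assume equal prevalences. The one-visit law does not depend on time, so every relabeling is independent of $(D,X,Z)$. Consequently
$$\Phi(\sigma)\le I(\sigma(D);Z\mid\sigma)+\log(K+1)-H(\sigma(D)\mid X,\sigma).$$
Fix a value of $\sigma$, let $\mathcal P_\sigma$ be its partition into level sets, and let $C$ be the block containing $D$. Since $\log(K+1)=H(C)+E\log|C|$, its contribution to the right side is
$$I(C;Z)+I(C;X)+E\log|C|=\Phi_0+G(\mathcal P_\sigma).$$
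Therefore
$$\Phi(\sigma)\le\Phi_0+E\,G(\mathcal P_\sigma).\tag{5}$$

(b) Singletons contribute zero to $G$, so the equivalence follows from (a).

Suppose the inequalities are strict. By (5), a maximizing $\sigma$ is almost surely a permutation. Then $\Phi(\sigma)=I(\sigma(D);Z)+I(D;X)$, so $I(\sigma(D);Z)=I(D;Z)$. Equality in data processing implies that two states sent to the same value with positive probability have the same row of $\Omega^o$.

The rows are distinct, because equal rows $k$ and $l$ would give $i_{\{k,l\}}\le\log2$. The sets of possible values of $\sigma(0),\ldots,\sigma(K)$ are thus disjoint and nonempty. They must be singletons, so $\sigma$ is fixed.

(c) By (a), $\Phi^*=\max(\Phi_0,\log2)$. Both classes attain this value in the limit, using the truth or Lemma 4. By (2), $\Phi(\sigma_m)\to\Phi^*$ and $\delta_m\to0$.

If $\Phi_0>\log2$, part (b) gives $P(\tilde D_J=D_J)\to1$ after interchanging states when necessary. Taking conditional expectations shows that $\tilde q_J(1)-q^o(1\mid X_J)\to0$ and $\tilde p_J(1)\to1/2$ in $L^1$.

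If $\Phi_0<\log2$, then (5) shows that $\sigma_m$ is a constant map with probability tending to one. By Lemmas 2 and 3(i), both $I(\tilde D_J;Z_J)$ and $I(\tilde D_J;X_J\mid W,J)$ tend to zero. Now (2) gives $I(\tilde D_J;W\mid J)\to\log2$. Thus $H(\tilde D_J\mid J)\to\log2$ and $H(\tilde D_J\mid W,J)\to0$. Let $k_m(J,W)$ be the conditional mode of $\tilde D_J$. Then $\tilde q_J(1)-k_m(J,W)\to0$ and $\tilde p_J(1)\to1/2$ in $L^1$.

It remains to pass from $\tilde q$ to $q$. Pinsker's inequality applied to $\delta_m$, together with $E\{r_J(k)\mid J\}=1$, gives $r_J(k)/2-\tilde q_J(k)\to0$ in $L^1$. Because $\sum_k\bar q_{t_J}(k)r_J(k)=1$,
$$E\{|2\bar q_{t_J}(1)-1|\,|2\tilde q_J(1)-1|\}=E\Big|2\sum_k\bar q_{t_J}(k)\tilde q_J(k)-1\Big|\to0.$$
The factor $|2\tilde q_J(1)-1|$ is within $o(1)$ in $L^1$ of $|2q^o(1\mid X_J)-1|$ in the first case and of $1$ in the second. Each of these is independent of $J$. Each has positive mean, since $\Phi_0>\log2$ implies $I(D;X)>0$.

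It follows that $\bar q_{t_J}(1)\to1/2$ in $L^1$. Finally,
$$E|q_{t_J}(1\mid X_J,W)-r_J(1)/2|=E|\bar q_{t_J}(1)-1/2|\to0,$$
which proves both limits. The accuracy statement follows because $k_m(J,W)$ is independent of $D_J$. ∎

### A.4 Proof of Theorem 3

Write $\phi=(\Upsilon,\alpha,\beta)$. At $b=0$ and any $\phi$, the derivative $\partial_bq_t$ is linear in $w$, so $\partial_b\bar q_t=0$ by (C2). The derivative $\partial_b\log\sum_d\omega_\theta(d)$ is then linear in $W_{1:m}$, with coefficients depending only on $O$. Thus $\partial_b\mathbb L(\phi,0)=0$ for all $\phi$, and the mixed derivatives vanish. By Lemma 1, the $\phi$-gradient vanishes at $\theta^o$ and the $\phi$-Hessian is negative semidefinite.

At $\theta^o$ the normalized weights are the true posterior. Differentiating twice, as in Louis (1982), gives
$$\partial_b^2\mathbb L=E\,\partial_b^2\log\omega_\theta(D_{1:m})+E\operatorname{Var}\{\partial_b\log\omega_\theta(D_{1:m})\mid O,W_{1:m}\}.$$
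The first derivative inside the variance is $\sum_j\{Y_j-E(Y_j\mid X_j,T_j)\}\otimes W_j$, so the second term is $A$. In the first term, the classifier contributes $-B$. The normalizer at time $t$ contributes $-\sum_k\partial_b^2\bar q_t(k)=0$. The Hessian is therefore block diagonal, with $b$-block $A-B$.

The criterion for one subject is a smooth function of $\theta$ and of finitely many normalizers, which are bounded away from zero. Its first two derivatives are bounded. The uniform law of large numbers, applied to this function and to the normalizers, shows that $\mathbb L_n$ and its first two derivatives converge uniformly to those of $\mathbb L$. The central limit theorem and the mean value theorem give $\nabla\mathbb L_n(\theta^o)=O_p(n^{-1/2})$.

In (a), the population Hessian is negative definite. With probability tending to one, $\mathbb L_n$ is uniformly strongly concave on a fixed ball around $\theta^o$. Its maximizer on that ball is within $O_p(n^{-1/2})$ of the center.

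In (b), the Hessian has a positive eigenvalue. With probability tending to one, the same holds for $\mathbb L_n$ throughout a fixed ball, which excludes local maxima there. Moreover,
$$\max_\Theta\mathbb L>\mathbb L(\theta^o)=\max_{b=0}\mathbb L.$$
By compactness, a positive gap remains when $b=0$ is replaced by $\|b\|\le c$ for small $c$. Uniform convergence and the condition on the penalty finish the proof.

For (c), let $\gamma_j(\theta)$ be the E-step mean of $Y_j$. The M-step solves the logistic score equations with responses $\gamma_j(\theta)$, and at $\theta^o$ the solution is $q^o$. The logistic information matrix is nonsingular. By (C2), it is block diagonal between $(\alpha,\beta)$ and $b$, with $b$-block $B$. At $\theta^o$, the derivative of $E\sum_j\gamma_j(\theta)\otimes W_j$ is zero in $\phi$ and $A$ in $b$. The implicit function theorem gives the claim. ∎

### A.5 Proof of Theorem 4

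(a) Suppress $t$, and put $p=EY$, $\mu=E(Y\mid X,Z)$ and
$$\hat Y=p+\Sigma\Gamma^{-1}(\mu-p).$$
Every function of $D$ is affine in $Y$, and $\operatorname{Cov}(\mu,Y)=\Gamma$. Thus $E(\mu-p\mid D)=\Gamma\Sigma^{-1}(Y-p)$, and
$$E(\hat Y\mid D)=Y,\qquad\operatorname{Var}(\hat Y-Y)=\Sigma\Gamma^{-1}\Sigma-\Sigma.\tag{6}$$
At autopsy take $\hat Y_m=Y_m$. Given the path, the times and $W$, the errors $\hat Y_j-Y_j$ are independent and centered. The conditional mean predicts $\sum_jY_j\otimes W_j$ at least as well as $\sum_j\hat Y_j\otimes W_j$ does. Hence
$$A\preceq E\sum_{j<m}(\Sigma\Gamma^{-1}\Sigma-\Sigma)_{T_j}\otimes W_jW_j^\top\preceq(\max_t\lambda_t^*)B.$$

For two states, let $\eta=e^o_{11}-e^o_{01}$. Repeat the argument with the usual misclassification correction $\hat Y=(Z-e^o_{01})/\eta$. We have
$$E\operatorname{Cov}(Z,Z'\mid X)=\eta^2\Delta,\qquad E\operatorname{Var}(Z\mid X)=\eta^2\Delta+E\operatorname{Var}(Z\mid D).$$
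The error variance is therefore $\Delta(1-\kappa)/\kappa$.

(b) Assume $\lambda^*>0$, since otherwise (a) suffices. Choose an eigenvector $v$ for $\lambda^*$ with $v^\top\Delta v=1$. Define the centered functions
$$h(D)=v^\top(Y-p),\qquad a(D)=h(D)-v^\top\Sigma\Gamma^{-1}(Y-p).$$
Let $E_0$ denote expectation under the given one-visit law. Then $E_0(ha)=-\lambda^*$.

For small $\epsilon$, draw a subject effect $\xi$ with density $f(\xi)=\epsilon^{-1}\cos^2\{\pi\xi/(2\epsilon)\}$ on $(-\epsilon,\epsilon)$. Given $\xi$, draw the states independently with probabilities $P(D=k)\{1+\xi a(k)\}$. Since $E\xi=0$, they have the required marginal.

Let $Q=\sum_jh(D_j)$, so that $\lambda\ge m^{-1}E\operatorname{Var}(Q\mid O)$. We bound this by the test-function argument behind the van Trees inequality (Gill and Levit, 1995). With $\bar a_j=E_0\{a(D_j)\mid O_j\}$, define
$$u_j=h(D_j)-E\{h(D_j)\mid O_j,\xi\}+\frac{\bar a_j}{1+\xi\bar a_j},\qquad\psi=\sum_ju_j+\frac{f'(\xi)}{f(\xi)}.$$
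The posterior density of $\xi$ is proportional to $f(\xi)\prod_j(1+\xi\bar a_j)$ and vanishes at $\pm\epsilon$. Its logarithmic derivative has posterior mean zero, so $E(\psi\mid O)=0$. By the Cauchy–Schwarz inequality,
$$E\operatorname{Var}(Q\mid O)\ge\{E(Q\psi)\}^2/E\psi^2.$$

Given $\xi$, the $u_j$ are independent and centered. Also $E(\xi f'/f)=-1$ and $E(f'/f)^2=\pi^2/\epsilon^2$. Therefore
$$E\psi^2=\sum_jEu_j^2+\pi^2/\epsilon^2,\qquad E(Q\psi)=\sum_jE\{h(D_j)u_j\}+m\lambda^*.$$
For $j<m$, we have $u_j=v^\top(Y_j-\hat Y_j)+O(\epsilon)$ uniformly. By (6), $Eu_j^2=\lambda^*+O(\epsilon)$ and $E\{h(D_j)u_j\}=O(\epsilon)$. The terms with $j=m$ are bounded. Letting $m\to\infty$ and then $\epsilon\to0$ shows that the supremum is at least $\lambda^*$. Part (a) gives the reverse inequality.

(c) Let $P(D_1=0)=\epsilon$. Let a healthy subject remain healthy between consecutive visits with probability $\zeta=1/5$, and let state $1$ be absorbing. If $M$ is the number of healthy visits, then
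$$\lambda=\frac{E\operatorname{Var}(M\mid O)}{\sum_jE\operatorname{Var}(D_j\mid X_j)}.$$
On $\{D_m=0\}$, autopsy reveals $M=m$. On $\{D_m=1\}$, the posterior probability of $M>0$ is uniformly $O(\epsilon)$, because all label and marker likelihood ratios are bounded. Hence
$$E\operatorname{Var}(M\mid O)=\epsilon(1-\zeta)\sum_{k=1}^{m-1}k^2\zeta^{k-1}+O(\epsilon^2).$$
Similarly, $E\operatorname{Var}(D_j\mid X_j)=\epsilon\zeta^{j-1}+O(\epsilon^2)$. For $m\ge3$,
$$\lim_{\epsilon\to0}\lambda\ge(1-\zeta)^2(1+4\zeta)=144/125>1.\qquad∎$$
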